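# The Triplex Inequality in Optimal Form: Deviations of Unbounded, Dependent, High Dimensional Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

The triplex inequality of Jiang (2009) controls an average of dependent, unbounded variables through a dependence term at one lag and a tail term at one truncation level. We find, up to universal constants, the best bound that these terms allow when all lags and all levels are used together. The bound is given by an explicit integral. It holds for the maximum of the partial sums and for vectors in the maximum norm. A matching lower bound is attained by stationary ergodic sequences, for every tail behavior, rate of dependence, sample size and dimension. The improvement over earlier inequalities based on the same information can be a power of the sample size. We apply the result to uniform deviations of empirical risks and compute the optimal rates for light and for heavy tails.

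**Keywords:** empirical risk, lower bound, mixingale, triplex inequality, uniform deviation

## 1. Introduction

Let $\hat R(b)=n^{-1}\sum_{t=1}^n\rho(\omega_t,b)$ be an empirical risk and let $R(b)=E\hat R(b)$. The excess risk of a minimizer of $\hat R$ over a set $B$ is at most $2\sup_{b\in B}|\hat R(b)-R(b)|$. After $B$ is discretized, this supremum becomes the largest of finitely many centered averages. For time series, the summands are dependent and often unbounded.

Jiang (2009, Theorem 1) gave a bound that requires almost nothing of the summands. If $\rho_t$ is real, integrable and adapted to a filtration $\{\mathcal F_t\}$, then for every lag $m\ge1$ and all $\varepsilon,C>0$,

$$
\begin{aligned}
P\Big[\Big|\sum_{t=1}^n(\rho_t-E\rho_t)\Big|>n\varepsilon\Big]\le{}& 2me^{-n\varepsilon^2/(288m^2C^2)}+\frac6{n\varepsilon}\sum_{t=1}^nE|E(\rho_t|\mathcal F_{t-m})-E\rho_t|\\
&+\frac{15}{n\varepsilon}\sum_{t=1}^nE|\rho_t|I(|\rho_t|>C).
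\end{aligned}\tag{1}
$$

The dependence term is an $L_1$-mixingale coefficient, so (1) covers many processes that are not strong mixing. Mendes and Lopes (2023) developed a high dimensional version. The same coefficients enter the moment inequality of Dedecker and Doukhan (2003) and the maximal inequality of Dedecker and Merlevède (2008). We will see that none of these bounds is optimal in general.

This paper answers the following question. Suppose that the dependence term is bounded at every lag and the tail term at every level. How large can the deviation be? We define an explicit number $\varepsilon_n(\delta,\Gamma)$ and prove that, for sums with $\Gamma$ coordinates and $\delta\le 2^{-14}$,

$$
\text{the largest possible }(1-\delta)\text{-quantile of the deviation}\ \asymp\ \varepsilon_n(\delta,\Gamma),
$$

with universal constants. The upper bound holds for every $\delta$. No moment beyond the first and no rate of decay of the dependence are assumed.

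Section 2 states the inequality and its converse, compares them with earlier bounds, and proves the inequality. Section 3 treats uniform deviations. Sections 4 and 5 give examples, and Section 6 discusses related work. The converse is proved in the Appendix.

## 2. An Inequality

Let $\{\mathcal F_t\}_{-\infty}^\infty$ be a filtration, and let $\rho_t\in\mathbb R^\Gamma$ be integrable and $\mathcal F_t$-measurable. The setting of (1) is $\Gamma=1$. We write $|\cdot|$ for the maximum norm and $|\cdot|_1$ for the $\ell_1$ norm, and put

$$
X_t=\rho_t-E\rho_t,\qquad S_k=\sum_{t=1}^kX_t,\qquad \bar EY_t=\frac1n\sum_{t=1}^nEY_t,\qquad \ell=\log_2(2\Gamma).
$$

A *profile* is a pair $(Q,\gamma)$. Here $Q:(0,\infty)\to[0,\infty)$ is nonincreasing, integrable and zero on $[1,\infty)$, and $\gamma_1\ge\gamma_2\ge\dots\ge0$. A sequence is *admissible* for the profile if

*(A1): $\bar E(|X_t|-C)_+\le\int_0^1(Q(u)-C)_+du$ for all $C\ge0$;*

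*(A2): $\bar E|E(X_t|\mathcal F_{t-m})|\le\gamma_m$ for all $m\ge1$.*

Every integrable adapted sequence is admissible for its own profile. That profile consists of the upper quantile function of $|X_t|$, with $t$ uniform on $\{1,\dots,n\}$, and the left sides of (A2).

Define

$$
H(u)=\int_0^uQ,\qquad M(u)=\inf\{m\ge1:\gamma_m\le H(u)\}\in\{1,2,\dots,\infty\}.
$$

One may read $Q(u)$ as the size, and $M(u)$ as the length of memory, that the summands can have on an event of probability $u$. Both are nonincreasing. Since $\{M>m\}=\{H<\gamma_m\}$,

$$
\int_0^uQ\,I(M>m)=\min\{H(u),\gamma_m\},\qquad m\ge1.\tag{2}
$$

For $\varepsilon,s>0$ and $0<\delta\le1$, let

$$
\phi_s(u)=\min\Big\{\frac{Q(u)}\varepsilon,\ \frac{M(u)Q(u)^2}{s\varepsilon^2}\Big\}\,I(Q(u)>\varepsilon),
$$

$$
J(\varepsilon,\delta)=\frac1\delta\int_0^\delta\phi_{n/\ell}(u)\,du+\int_\delta^1\phi_n(u)\,\frac{du}u,
$$

with the convention $\infty\cdot0=0$. The function $\phi_s(u)$ is nonincreasing in each of $u$, $s$ and $\varepsilon$. For real summands, $J=\int_0^1\phi_n(u)/(u\vee\delta)\,du$.

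**Theorem 1** *(The inequality.) If $J(\varepsilon,\delta)\le1$, then every admissible sequence satisfies*

$$
P\Big[\max_{k\le n}|S_k|>325\,n\varepsilon\Big]\le\delta .
$$

**Theorem 2** *(The converse.) Let $c=2^{-14}$. If $J(\varepsilon,\delta)\ge1$, then there is a centered, strictly stationary, ergodic admissible sequence with*

$$
P[\,|S_n|>c\,n\varepsilon\,]>c\,\delta .
$$

*This sequence also satisfies $E|X_t|I(|X_t|>C)\le\int_0^1Q\,I(Q>C)$ for all $C\ge0$.*

The last assertion shows that the converse still holds when the tail information is given in the form used in (1). Now define

$$
\varepsilon_n(\delta,\Gamma)=\inf\{\varepsilon>0:J(\varepsilon,\delta)\le1\}.
$$

**Corollary 1** *Let $z$ be the smallest number such that $P[|S_n|>nz]\le\delta$ for all admissible sequences. For every profile, all $n,\Gamma\ge1$ and all $0<\delta\le c$,*

$$
c^2\,\varepsilon_n(\delta,\Gamma)\le z\le325\,\varepsilon_n(\delta,\Gamma).
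$$

### 2.1 Remarks

1. Theorem 1 contains a bound with three terms. Fix $m$ and $C$. On $\{Q\le C,\ M\le m\}$ use $\phi_s\le mC^2/(s\varepsilon^2)$, and elsewhere use $\phi_s\le Q/\varepsilon$. By (2),
$$
J(\varepsilon,\delta)\le\frac{mC^2\{\ell+\ln(1/\delta)\}}{n\varepsilon^2}+\frac{\gamma_m+\int Q\,I(Q>C)}{\delta\varepsilon}.
$$
Hence, whenever $n\varepsilon^2\ge3\ell mC^2$,
$$
P\Big[\max_{k\le n}|S_k|>325n\varepsilon\Big]\le e^{-n\varepsilon^2/(3mC^2)}+\frac{3\gamma_m}\varepsilon+\frac3\varepsilon\int_0^1 Q\,I(Q>C).
$$
Compared with (1), the exponent has $m$ in place of $m^2$ and the prefactor $m$ is gone. No term is multiplied by $\Gamma$.

2. The tail term of (1) is uncentered. This costs only a factor of two. Indeed $E(|X_t|-2C)_+\le2E(|\rho_t|-C)_+$, so (A1) holds with twice the quantile function of $|\rho_t|$.

3. The following estimates are often enough:
$$
Q(\delta)\min\Big\{1,\sqrt{\tfrac{\ell M(\delta)}n}\Big\}\le\varepsilon_n(\delta,\Gamma)\le\min\Big\{\frac{H(\delta)}\delta,\ \Big(\frac\ell{n\delta}\int_0^\delta MQ^2\,du+\frac1n\int_\delta^1MQ^2\frac{du}u\Big)^{1/2}\Big\}.\tag{3}
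$$
The lower estimate follows from $J\ge\phi_{n/\ell}(\delta)$. The upper estimates use the two entries of the minimum in $\phi_s$. For the first of them, note that $\phi_n$ vanishes on $[\delta,1)$ when $\varepsilon\ge H(\delta)/\delta$.

4. The constants are not optimized. The results concern orders of magnitude, and for moderate $n$ the elementary bound (4) below may be numerically smaller.

### 2.2 An Example for Comparison with Earlier Bounds

Let $\Gamma=1$. We compare Theorem 1 with three bounds that use the same information. None of them is needed in our proofs.

The first is the sharpening of (1) that standard interleaving provides; see Agarwal and Duchi (2013) and Abélès, Clerico and Neu (2024) for this technique. Clip $\rho_t$ to $[-C,C]$ and subtract the conditional mean given $\mathcal F_{t-m}$. Along each residue class modulo $m$, the resulting variables are martingale differences. Hoeffding's lemma and Hölder's inequality bound the moment generating function of their total by $\exp(\lambda^2nmC^2/2)$. Markov's inequality for the remainder then gives

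$$
P[|S_n|>n\varepsilon]\le2e^{-n\varepsilon^2/(8mC^2)}+\frac{2\gamma_m}\varepsilon+\frac4\varepsilon\bar E(|\rho_t|-C)_+ .\tag{4}
$$

This is smaller than (1) term by term, so we use it as the benchmark.

The other two bounds are quoted for a stationary sequence with its own profile. Dedecker and Doukhan (2003) prove, for $p\ge2$,

$$
E|S_n|^p\le(2pn)^{p/2}\int_0^1(M\wedge n)^{p/2}Q^p\,du.\tag{5}
$$

The inequality of Dedecker and Merlevède (2008) takes the following form for real summands, with a numerical constant $K$:

$$
P\Big[\max_{k\le n}|S_k|>n\varepsilon\Big]\le K\int_0^1\min\Big\{\frac Q\varepsilon,\frac{MQ^2}{n\varepsilon^2}\Big\}du.\tag{6}
$$

Consider bounded summands with a weak but long-lasting dependence. Let $Q=1$ on $(0,1)$ and $m_0=\lceil n^{0.4}\rceil$. Let $\gamma_m=n^{-2}$ for $m<m_0$ and $\gamma_m=0$ for $m\ge m_0$. Then $M=m_0$ on $(0,n^{-2})$ and $M=1$ elsewhere. Take $\varepsilon=n^{-0.4}$. For fixed $k,A>0$, direct integration gives

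$$
J(k\varepsilon,An^{-1.8})\to1/(k^2A).
$$

By Theorems 1 and 2, the largest possible value of $P[|S_n|>n\varepsilon]$ is of exact order $n^{-1.8}$. The three earlier bounds give the following.

- For (4) to be below one at large $n$, we need $C\ge1/2$ and then $m<m_0$. It therefore gives at best the order $n^{-1.6}$.
- Markov's inequality applied to (5) gives at least $(n^{-0.1p}+n^{0.1p-2})/2\ge n^{-1}$, whatever the choice of $p$.
- The integral in (6) is of order $n^{-0.2}$.

Thus even the minimum of the three loses a power of $n$.

### 2.3 Proving the Inequality

We subtract a linear drift from the partial sums and study the average time that the resulting process spends above a level. A covariance lemma shows how far the level must be raised to halve this time. The integral $J$ bounds the sum of these increments.

Regard a nonnegative integrable family $Y=(Y_t)_{t=1}^n$ as a single random variable with expectation $\bar E$. Let

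$$
Y^*(u)=\inf\{y\ge0:\bar EI(Y_t>y)\le u\},\qquad u>0.
$$

We use three standard facts about rearrangements (Bennett and Sharpley, 1988, Chapter 2).

- (R1) $\int_0^uY^*=\inf_{y\ge0}\{uy+\bar E(Y_t-y)_+\}$.
- (R2) $\bar EY_tZ_t\le\int_0^\infty Y^*Z^*$.
- (R3) Let $f_1,f_2\ge0$ satisfy $\int_0^uf_1\le\int_0^uf_2+\tau$ for all $u$, where $\tau\ge0$. If $k\ge0$ is bounded and nonincreasing, then $\int f_1k\le\int f_2k+\tau\sup k$.

Fact (R3) follows by writing $k$ as an integral of indicators of intervals $(0,u)$. Taking $y=Q(u)$ in (R1), we see that (A1) implies

$$
\int_0^u|X|^*\le H(u)\quad\text{for all }u>0.\tag{7}
$$

**Lemma 1** *Assume (A1) and (A2), and let $a,h,p>0$. Let $V_t\in\mathbb R^\Gamma$ be adapted, with $V_t=0$ for $t\le0$. Suppose that $\bar EI(V_t\ne0)\le p$ and that, for $1\le t\le n$,*

$$
|V_t|_1\le1,\qquad|V_t-V_{t-1}|_1\le(|X_t|+a)/h+\chi_t,
$$

*where $\chi_t\ge0$. Then*

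$$
\bar E\langle X_t,V_t\rangle\le6\int_0^{2p}Q\min\{1,M(Q+a)/h\}\,du+h\bar E\chi_t .
$$

**Proof for Lemma 1** Denote the integral by $\mathcal I$, and let

$$
v=\inf\{u>0:M(u)(Q(u)+a)\le h\}.
$$

The integrand of $\mathcal I$ equals $Q$ on $(0,v)$. If $v\ge p$, then (R2) and (7) give $\bar E\langle X_t,V_t\rangle\le H(p)\le\mathcal I$.

Suppose that $v<p$. Take the right limits $C=Q(v+)$ and $m=M(v+)$, and let $\tau=\int(Q-C)_+$. By the definition of $v$ and the continuity of $H$,

$$
m(C+a)\le h,\qquad\gamma_m\le H(v),\qquad\tau\le H(v)\le\mathcal I.\tag{8}
$$

Let $X_t'$ be $X_t$ with each coordinate clipped to $[-C,C]$. Then $|X_t-X_t'|=(|X_t|-C)_+$, so $\bar E|X_t-X'_t|\le\tau$. With $\Delta V_t=V_t-V_{t-1}$,

$$
\langle X_t,V_t\rangle=\langle X_t,V_{t-m}\rangle+\langle X_t-X_t',V_t-V_{t-m}\rangle+\sum_{j=0}^{m-1}\langle X_t',\Delta V_{t-j}\rangle.\tag{9}
$$

Under $\bar E$, the first two terms contribute at most $\gamma_m+2\tau$.

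Fix $0\le j<m$ and put

$$
Y_t=|E(X_t'|\mathcal F_{t-j})|,\qquad Z_t=(|X_{t-j}|+a)I(\Delta V_{t-j}\ne0),
$$

with $Z_t=0$ for $t\le j$. Since $Y_t\le C$, conditioning on $\mathcal F_{t-j}$ gives

$$
\bar E\langle X_t',\Delta V_{t-j}\rangle\le h^{-1}\bar EY_tZ_t+C\bar E\chi_t.\tag{10}
$$

Jensen's inequality, (A1) and (R1) show that $\int_0^uY^*\le H(u)$. For $j\ge1$ we also have $\bar EY_t\le\gamma_j+\tau$. By (2) for $j\ge1$, and directly for $j=0$,

$$
\int_0^uY^*\le\int_0^uQ\,I(M>j)+\tau.\tag{11}
$$

Moreover, $\bar EI(Z_t\ne0)\le2p$, so $Z^*(u)\le(|X|^*(u)+a)I(u<2p)$. Apply (R2), then (R3) with (7), and finally (R3) with (11):

$$
\begin{aligned}
\bar EY_tZ_t&\le\int_0^{2p}Y^*(Q+a)\le C\tau+\int_0^{2p}Y^*\{(Q\wedge C)+a\}\\
&\le(2C+a)\tau+\int_0^{2p}Q\{(Q\wedge C)+a\}I(M>j).
\end{aligned}
$$

Now sum over $j$. We have $\sum_{j=0}^{m-1}I(M>j)=M\wedge m$, and by (8),

$$
(M\wedge m)\{(Q\wedge C)+a\}\le\min\{h,M(Q+a)\}.
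$$

The right sides of (10) therefore add up to at most $2\tau+\mathcal I+h\bar E\chi_t$. In (9), the total is at most $\gamma_m+4\tau+\mathcal I+h\bar E\chi_t$. By (8), this is at most $6\mathcal I+h\bar E\chi_t$. Q.E.D.

**Proof for Theorem 1** If $Q\le\varepsilon$ everywhere, then (A1) gives $|X_t|\le\varepsilon$ almost surely and the claim is immediate. We may therefore assume that $\phi_n>0$ near zero.

*Step 1: the scales.* For $j\ge0$, let

$$
w_j=2^j\delta,\qquad\theta_j=\frac1{w_j}\int_0^{w_j}\phi_n,\qquad h_j=73\,\theta_jn\varepsilon.
$$

Monotonicity of $\phi_s$ and the assumption $J\le1$ give

$$
0<\theta_j\le\frac1{w_j}\int_0^{w_j}\phi_{n/\ell}\le1.\tag{12}
$$

Since $\sum_{j:w_j>u}w_j^{-1}\le2/(u\vee\delta)$, we also have $\sum_j\theta_j\le2J\le2$. Thus

$$
h_j\le73n\varepsilon,\qquad\sum_{j\ge0}h_j\le146n\varepsilon.\tag{13}
$$

*Step 2: a process with drift.* Put $a=72\varepsilon$ and $\beta=\ell/(73n\varepsilon)$, and define

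$$
F(x)=\beta^{-1}\ln\sum_{i=1}^\Gamma(e^{\beta x_i}+e^{-\beta x_i}).
$$

This function is convex, with $F(x)\ge|x|$, $|\nabla F|_1\le1$ and $F(0)=73n\varepsilon\ln2<51n\varepsilon$. Its Hessian, evaluated at directions $z$ and $\tilde z$, is $\beta$ times the covariance of two variables bounded by $|z|$ and $|\tilde z|$. Hence

$$
|\nabla F(x)-\nabla F(\tilde x)|_1\le\beta|x-\tilde x|.
$$

With $S_0=0$, let

$$
D_t=F(S_t)-F(0)-ta,\qquad T=\inf\{1\le t\le n:D_t>201n\varepsilon\},
$$

where $\inf\emptyset=\infty$. On $\{T>n\}$ we have $\max_{k\le n}|S_k|\le(201+51+72)n\varepsilon<325n\varepsilon$. It remains to prove that $P[T\le n]\le\delta$.

*Step 3: raising the level.* Define $p(y)=\bar EI(D_t>y,\ t\le T)$. We claim that if $y\ge0$, $y+h_j\le146n\varepsilon$ and $p(y)\le w_j/2$, then

$$
P[T\le n]+4p(y+h_j)\le w_j.\tag{14}
$$

To see this, let

$$
g(x)=\min\{1,(x-y)_+/h_j\},\qquad\psi(x)=\int_{-\infty}^xg,\qquad V_t=g(D_t)\nabla F(S_t)I(t\le T),
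$$

with $V_t=0$ for $t\le0$. Note that $g(D_0)=\psi(D_0)=0$. For $1\le t\le T\wedge n$, convexity of $\psi$ and $F$ gives

$$
\psi(D_t)-\psi(D_{t-1})\le g(D_t)(D_t-D_{t-1})\le\langle X_t,V_t\rangle-ag(D_t).
$$

Sum over these $t$ and take expectations. We have $\psi\ge0$, and $\psi(D_T)\ge201n\varepsilon-y-h_j/2$ on $\{T\le n\}$. Therefore

$$
n^{-1}(201n\varepsilon-y-h_j/2)P[T\le n]+a\,p(y+h_j)\le\bar E\langle X_t,V_t\rangle.\tag{15}
$$

For $1\le t\le T\wedge n$,

$$
|\Delta V_t|_1\le(|X_t|+a)/h_j+\beta|X_t|.
$$

At $t=T+1$ the increment has norm at most one, and later increments vanish. So Lemma 1 applies with

$$
p=w_j/2,\qquad1/h=1/h_j+\beta,\qquad\chi_t=I(t=T+1).
$$

Where $Q>\varepsilon$ we have $Q+a\le73Q$. Treating the set $\{Q\le\varepsilon\}$ separately and using $\theta_j\le1$, we obtain everywhere

$$
Q\min\{1,M(Q+a)/h\}\le\varepsilon\,(1+\theta_j^{-1}\phi_n+\phi_{n/\ell}).
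$$

By (12), the integral of the right side over $(0,w_j)$ is at most $3\varepsilon w_j$. Since $h\le h_j$, the lemma gives

$$
\bar E\langle X_t,V_t\rangle\le18\varepsilon w_j+n^{-1}h_jP[T\le n].
$$

Insert this in (15). By (13) and the assumption on $y$, we have $201n\varepsilon-y-3h_j/2\ge18n\varepsilon$. Division by $18\varepsilon$ proves (14).

*Step 4: iteration.* Choose $j_0$ with $w_{j_0}\ge2$, and put $y_j=\sum_{j<i\le j_0}h_i$ for $0\le j\le j_0$. Then $p(y_{j_0})\le1\le w_{j_0}/2$. Also $y_j+h_j\le146n\varepsilon$ by (13).

For $j\ge1$, (14) shows that $p(y_j)\le w_j/2$ implies $p(y_{j-1})\le w_j/4=w_{j-1}/2$. Hence $p(y_0)\le w_0/2$. A last application of (14), with $j=0$, gives $P[T\le n]\le\delta$. Q.E.D.

**Proof for Corollary 1** For the upper bound, let $\varepsilon\downarrow\varepsilon_n(\delta,\Gamma)$ in Theorem 1. For the lower bound, we use

$$
J(\lambda\varepsilon,\delta/\lambda)\ge J(\varepsilon,\delta),\qquad\delta\le\lambda\le1.\tag{16}
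$$

To check this, write $J=\int_0^1\phi_{s(u)}(u)/(u\vee\delta)\,du$, where $s(u)=n/\ell$ for $u\le\delta$ and $s(u)=n$ otherwise. Replacing $\varepsilon$ by $\lambda\varepsilon$ multiplies the numerator by at least $1/\lambda$. Replacing $\delta$ by $\delta/\lambda$ multiplies the denominator by at most $1/\lambda$ and can only decrease $s(u)$.

If $0<\varepsilon<\varepsilon_n(\delta,\Gamma)$, then (16) gives $J(c\varepsilon,\delta/c)>1$. Theorem 2 then supplies an admissible sequence with $P[|S_n|>c^2n\varepsilon]>\delta$. Q.E.D.

## 3. Uniform Deviation

Let $\omega_t$ be $\mathcal F_t$-measurable. We say that functions $f_1,\dots,f_\Gamma$, with each $f_i(\omega_t)$ integrable, *bracket the loss within $\eta$* if for every $b\in B$ there are $i,k$ with

$$
f_i\le\rho(\cdot,b)\le f_k,\qquad\bar E(f_k-f_i)(\omega_t)\le\eta.
$$

Let $X_t$ have coordinates $f_i(\omega_t)-Ef_i(\omega_t)$. Probabilities involving a supremum over $B$ may be read as outer probabilities.

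**Proposition 1** *Suppose that $f_1,\dots,f_\Gamma$ bracket the loss within $\eta$.*

*(i) If the vector sequence $X_t$ is admissible, then*

$$
P\Big[\sup_{b\in B}|\hat R(b)-R(b)|>\eta+325\,\varepsilon_n(\delta,\Gamma)\Big]\le\delta.
$$

*(ii) If each coordinate is admissible separately, the same holds with $\varepsilon_n(\delta/\Gamma,1)$ in place of $\varepsilon_n(\delta,\Gamma)$.*

*(iii) For classes of $\Gamma$ losses, with $\eta=0$ and $\delta\le c/2$, each of these two rates is optimal under its own hypothesis, up to a universal factor.*

**Proof for Proposition 1** Bracketing gives $\sup_b|\hat R(b)-R(b)|\le\eta+|S_n|/n$. So (i) follows from Theorem 1, and (ii) from Theorem 1 and a union bound. The optimality of (i) is Corollary 1.

For the optimality of (ii), let $0<\varepsilon<\varepsilon_n(\delta/\Gamma,1)$. By (16) with $\lambda=c/2$ and Theorem 2, some real admissible sequence satisfies $P[|S_n|>c^2n\varepsilon/2]>2\delta/\Gamma$. Take $\Gamma$ independent copies as the losses. Each remains admissible for the joint filtration. At least one of the sums exceeds this threshold with probability at least $1-e^{-2\delta}>\delta$. Q.E.D.

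### 3.1 Remarks

5. Brackets cover both continuous and discontinuous losses. Given a finite cover of $B$, one can use the infimum and the supremum of the loss over each set of the cover, when these are measurable and integrable.

6. The vector form of (A2) can often be checked by approximation. It holds at lag $m$ if there are vectors $\tilde\rho_t$, independent of $\mathcal F_{t-m}$, with $\bar E|\rho_t-\tilde\rho_t|\le\gamma_m/2$. One approximation may serve all coordinates at once. The size of the class then enters (i) only through $\ln\Gamma$.

In the next two sections, the constants $K,k_1>0$ and those implied by $\asymp$ depend only on the fixed parameters of the example.

## 4. A Light-Tailed Example

Let $Q(u)=\{\ln(e/u)\}^{1/\alpha}$ on $(0,1)$ and $\gamma_m=\exp(-m^\nu)$, where $\alpha,\nu>0$. This describes sub-Weibull tails and stretched exponential decay of dependence. Put $\Lambda=\ln(e/\delta)$.

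**Proposition 2** *For all $n,\Gamma\ge1$ and $0<\delta<1$,*

$$
\varepsilon_n(\delta,\Gamma)\asymp\Lambda^{1/\alpha}\min\Big\{1,\sqrt{(\ell+\Lambda)\Lambda^{1/\nu}/n}\Big\}.
$$

**Proof for Proposition 2** On $(0,1)$ we have $u\le H(u)\le K\sqrt u$, so $M(u)\asymp\{\ln(e/u)\}^{1/\nu}$. The upper bound now follows from (3).

For the lower bound, let $\varepsilon$ be $k$ times the claimed rate. If $u\le\sqrt\delta$, then $\ln(e/u)\ge\Lambda/2$. Hence there is $k_1$ such that, for $k<k_1$ and $s\in\{n,n/\ell\}$,

$$
\phi_s(u)\ge\frac{k_1}k\,\frac n{s(\ell+\Lambda)},\qquad u\le\sqrt\delta.
$$

Integration gives

$$
J\ge\frac{k_1}k\,\frac{\ell+\frac12\ln(1/\delta)}{\ell+\Lambda}\ge\frac{k_1}{2k},
$$

which exceeds one for small $k$. Q.E.D.

Let $\Gamma$ grow with $n$, and assume only that each coordinate has this profile. By Propositions 1 and 2, $|S_n|/n\to0$ in probability, uniformly over all such sequences, **if and only if**

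$$
\ln\Gamma=o\big(n^{1/(1+2/\alpha+1/\nu)}\big).
$$

The triplex bound of Mendes and Lopes (2023) leads to $2/\nu$ in place of $1/\nu$. Sufficiency of the larger range can also be obtained from (5), while necessity comes from Theorem 2. If the vector itself has this profile, the necessary and sufficient condition becomes $\ln\Gamma=o(n)$.

As an illustration, consider the autoregression in Jiang (2009, Section 4). The data are $Y_t=\sum_{j\ge0}\vartheta_jZ_{t-j}$, where $\vartheta_j$ decays geometrically and the $Z_t$ are iid with a finite moment generating function near zero. The loss is $|Y_t-\sum_{j=1}^rb_jY_{t-j}|$, with $b\in[-C_b,C_b]^r$. Let $n\ge2$ and $r\le n$.

Take a grid of mesh $n^{-2}$. Add and subtract $n^{-2}\sum_{j=1}^r|Y_{t-j}|$ from the loss at each grid point. These functions bracket the loss with $\eta\le K/n$ and $\ell\le Kr\ln n$.

The vector $X_t$ satisfies (A1) with $Q(u)=Kr\ln(e/u)$. Replacing the innovations up to time $t-m$ by zero in Remark 6 gives (A2) with $\gamma_m=Kre^{-k_1(m-r)_+}$. Thus $M(u)\le K\{r+\ln(e/u)\}$. By (3) and Proposition 1(i), with probability at least $1-\delta$,

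$$
\sup_b|\hat R(b)-R(b)|\le Kr\Lambda\sqrt{(r\ln n+\Lambda)(r+\Lambda)/n}.
$$

Uniform convergence follows whenever $r^4\ln n=o(n)$. In the polylogarithmic range of $r$ treated by Jiang, the rate is $n^{-1/2}$ up to logarithmic factors.

## 5. A Heavy-Tailed Example

Let $Q(u)=u^{-1/q}$ on $(0,1)$ and $\gamma_m=m^{-\nu}$, where $q>1$ and $\nu>0$. Put

$$
\kappa=\frac2q+\frac{q-1}{q\nu},\qquad\sigma=\frac{q-1}{\kappa q-1}.
$$

**Proposition 3** *For all $n,\Gamma\ge1$ and $0<\delta<1$,*

$$
\varepsilon_n(\delta,\Gamma)\asymp
\begin{cases}
\min\{\delta^{-1/q},\ \delta^{-\kappa/2}\sqrt{\ell/n}\},&\kappa<1,\\[2pt]
\min\{\delta^{-1/q},\ [\delta^{-1}(\ell/n)^\sigma]^{1/(1+\sigma)}\},&\kappa>1.
\end{cases}
$$

**Proof for Proposition 3** Here $M(u)\asymp u^{-(q-1)/(q\nu)}$, so $MQ^2\asymp u^{-\kappa}$ on $(0,1)$. For $\kappa<1$, both sides of (3) have the stated order.

For $\kappa>1$, define $v$ by $v^{1/q-\kappa}=n\varepsilon/\ell$. Where $Q>\varepsilon$,

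$$
\phi_{n/\ell}(u)\asymp\varepsilon^{-1}u^{-1/q}\min\{1,(v/u)^{\kappa-1/q}\}.
$$

Thus $J\le\delta^{-1}\int\phi_{n/\ell}\le K(\delta\varepsilon)^{-1}(n\varepsilon/\ell)^{-\sigma}$. Together with $\varepsilon_n\le H(\delta)/\delta$, this proves the upper bound.

If $\varepsilon<\delta^{-1/q}$, integration over $(0,v\wedge\delta)$ gives $J\ge k_1(\delta\varepsilon)^{-1}(v\wedge\delta)^{1-1/q}$. This exceeds one when $\varepsilon$ is a small multiple of the claimed rate. Q.E.D.

For instance, take $\Gamma=1$, $q=4$, $\nu=3$ and $\varepsilon=n^{-1/4}$. Then $\kappa=3/4$, and the largest possible value of $P[|S_n|>n\varepsilon]$ is of exact order $n^{-2/3}$.

For (4) to be below one, we need $mC^2=O(n^{1/2})$. Since $m^{-3}+C^{-3}\ge1/(mC^2)$, it gives at best the order $n^{-1/4}$. The bound (6) gives $n^{-1/2}$, and optimizing $p$ in (5) gives $n^{-2/3}\ln n$.

## 6. Discussion

Theorems 1 and 2 determine what can be deduced from the dependence and tail terms of the triplex inequality. Any further gain beyond constant factors needs additional information about the process. The optimality concerns the admissible class as a whole, and the extremal sequence depends on $n$, $\varepsilon$ and $\delta$.

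Stronger assumptions do give stronger bounds. Rio (2000) and Merlevède, Peligrad and Rio (2011) control the dependence between the past and entire blocks of the future. Dedecker, Merlevède and Rio (2023) control conditional expectations of products of up to four variables. Mollenhauer and Fiedler (2025) treat martingales with bounded conditional moments. Such assumptions restrict persistent volatility, which (A2) permits. Those results concern smaller classes and are not superseded here.

Worst-case characterizations are known at the two extremes of dependence. Chang (2026) treats expected maxima of independent vectors under variance and envelope constraints. Louart and Tan (2026) give asymptotically sharp bounds under arbitrary dependence. For martingales with particular tail conditions, optimal large deviation rates are due to Lesigne and Volný (2001) and Fan, Grama and Liu (2012). We know of no earlier matching upper and lower bounds for general mixingale profiles.

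Several ingredients are borrowed. The description through $Q$, $H$ and $M$ follows Rio (2000) and Dedecker and Doukhan (2003). Lemma 1 combines their telescoping and rearrangement arguments with Rio's choice of the truncation level through the product of lag and quantile. Subtracting a drift is familiar from the maximal ergodic theorem and from queueing theory. The smoothing of the maximum is standard (Nesterov, 2005). The map $f\mapsto\int f(u)/(u\vee\delta)\,du$ is the Calderón operator, which Jiao, Sukochev, Wu and Zanin (2021) use in distributional martingale inequalities. Rare periods of high volatility appear in the examples of Lesigne and Volný (2001).

The contributions of this paper are the criterion $J$, the halving argument that uses a separate lag and truncation level at each probability scale, and the constructions that match it for every profile.

## Appendix A.

**Proof of Theorem 2** We first describe a general scheme and then use it in two cases.

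*The scheme.* Let $N=\lceil n/2\rceil$. Divide time into cycles of length $N$, with a phase that is uniform on $\{0,\dots,N-1\}$. Given the phase, the cycles are iid, with a law that does not depend on the phase. The sequence is then stationary and ergodic, being a factor of a tower of constant height over a Bernoulli shift.

Let $\zeta_t$ be iid fair signs. Let $\mathcal A$ be generated by all other randomness, which is independent of these signs and includes the phase. Set $\mathcal F_t=\sigma(\mathcal A,\zeta_k:k\le t)$.

A cycle contains disjoint blocks of consecutive times, and $X_t=0$ outside the blocks. Each block has a mark $u\in(0,1)$, a length at most $M(u)$ and an amplitude at most $Q(u)$. Whether a block starts at time $k$, and its mark, length and amplitude, are $\mathcal F_{k-1}$-measurable.

On a block starting at $k$, each coordinate of $X_t$ is the amplitude times $\zeta_k$ times an $\mathcal A$-measurable sign. These last signs include an independent fair sign common to the whole cycle. Clearly $EX_t=0$, and we take $\rho_t=X_t$.

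Call $A\subset(0,1)$ an *initial interval* if $u\in A$ implies $(0,u]\subset A$. In both cases below we will check that, for each initial interval $A$,

$$
E\sum_{t\text{ in one cycle}}|X_t|\,I(t\text{ lies in a block with mark in }A)\le N\int_AQ.\tag{17}
$$

Because the phase is uniform, the expectation of a single such term at any fixed time is at most $\int_AQ$.

Taking $A=\{Q>C\}$ gives the last assertion of the theorem. That assertion implies (A1), directly for $C=0$, and for $C>0$ through

$$
(x-C)_+=\int_C^\infty Cy^{-2}\,xI(x>y)\,dy .
$$

For (A2), consider a block that covers $t$ and whose mark satisfies $M(u)\le m$. It started at some time $k>t-m$. Its contribution to $X_t$ is $\zeta_k$ times an $\mathcal F_{k-1}$-measurable vector, and so has conditional mean zero given $\mathcal F_{t-m}$. The other blocks have marks in the initial interval $\{M>m\}\cap(0,1)$. By (17) and (2),

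$$
E|E(X_t|\mathcal F_{t-m})|\le\int Q\,I(M>m)\le\gamma_m.
$$

Since $n\ge2N-1$, the window $\{1,\dots,n\}$ contains a full cycle. Let $G$ be the sum over the first such cycle, and write $S_n=G+G'$. Reversing the common sign of that cycle preserves the law, and $\max\{|G'+G|,|G'-G|\}\ge|G|$. Therefore

$$
P[|S_n|\ge z]\ge\tfrac12P[|G|\ge z].\tag{18}
$$

We will use the Paley–Zygmund inequality, $P[Z\ge\lambda EZ]\ge(1-\lambda)^2(EZ)^2/EZ^2$ for $Z\ge0$ and $0<\lambda<1$. We also use the fact that a weighted sum of independent fair signs has fourth moment at most three times its squared variance.

*Case 1: $\delta^{-1}\int_0^\delta\phi_{n/\ell}<1/3$.* Here the process will raise its amplitude and lengthen its memory after each favorable run. All coordinates are taken equal.

We have $\int_\delta^1\phi_n\,du/u>2/3$, and $\phi_n(u)<1/3$ for $u\ge\delta$. Consequently $\phi_n=MQ^2/(n\varepsilon^2)$ at each $u\ge\delta$ with $Q(u)>\varepsilon$.

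List the numbers $8^i\delta$, $i\ge0$, at which $Q>\varepsilon$ as $u_1>u_2>\dots$. The list is finite, it ends at $\delta$, and $u_{j+1}=u_j/8$. Put

$$
k_j=\lfloor Q(u_j)^2/\varepsilon^2\rfloor,\qquad n_j=k_jM(u_j).
$$

Then $n\phi_n(u_j)/2\le n_j<n/3$. By monotonicity of $\phi_n$,

$$
\sum_jn_j\ge\frac n{2\ln8}\int_\delta^1\phi_n\frac{du}u>\frac n7.
$$

Let $j_1$ be the first index with $\sum_{j\le j_1}n_j\ge n/7$. This sum is less than $n/7+n/3<N$. So a cycle has room for consecutive stages of lengths $n_1,\dots,n_{j_1}$.

If stage $j$ is entered, it consists of $k_j$ blocks of mark $u_j$, length $M(u_j)$ and amplitude $Q(u_j)$. Otherwise it is empty. The first stage is entered with probability $u_1$.

By Paley–Zygmund and symmetry, the $k_j$ signs $\zeta$ of stage $j$ add up to at least $\sqrt{k_j}/3$ with probability at least $32/243>1/8$. Declare the stage passed if this happens and an independent coin succeeds. Choose the coin so that the probability of passing is exactly $1/8$. The next stage is entered exactly when the current one is entered and passed.

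Stage $j$ is thus entered with probability $u_j$. If $u_j\in A$, each of its times contributes $u_jQ(u_j)\le\int_AQ$ to the left side of (17). Otherwise it contributes nothing. This proves (17).

Apart from the common sign of the cycle, a passed stage adds at least $M(u_j)Q(u_j)\sqrt{k_j}/3\ge n_j\varepsilon/3$ to the sum. All $j_1$ stages are passed with probability $u_{j_1}/8\ge\delta/8$. By (18),

$$
P[|S_n|\ge n\varepsilon/21]\ge\delta/16.
$$

*Case 2: $\delta^{-1}\int_0^\delta\phi_{n/\ell}\ge1/3$.* Put

$$
d=\min\{\lfloor\ell\rfloor,N\},\qquad s=\lfloor N/d\rfloor,\qquad x=s\varepsilon,\qquad\Phi=\frac1\delta\int_0^\delta\phi_s .
$$

Then $ds\ge N/2\ge n/4$. If $d=\lfloor\ell\rfloor$, then $s\le2n/\ell$. Otherwise $s=1$ and $\phi_s=(Q/\varepsilon)I(Q>\varepsilon)$. In both situations $\phi_s\ge\phi_{n/\ell}/2$, so $\Phi\ge1/6$.

A cycle is active with probability $\delta$ and is otherwise empty. An active cycle contains $d$ independent segments of length $s$, each carrying a copy of a real process that we now define.

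On $\mathcal U=\{u<\delta:Q(u)>\varepsilon\}$, let

$$
\tilde Q=Q\wedge x,\qquad L=\min\{M,\lfloor x/\tilde Q\rfloor\},\qquad W=L\tilde Q.
$$

Then $1\le L\le s$ and

$$
\tfrac12\min\{x,MQ\}\le W\le\min\{x,MQ\}.\tag{19}
$$

Define a measure on $\mathcal U$ by

$$
\pi(du)=\frac{Q(u)\,du}{4(1+\Phi)\,\delta\,W(u)}.
$$

Where $Q>x$ we have $\phi_s=Q/\varepsilon$. Hence $Q/\tilde Q\le1+\phi_s$ on $\mathcal U$, and

$$
\pi(\mathcal U)\le\int L\,d\pi\le1/4.\tag{20}
$$

For each segment, make $s$ independent trials. A trial produces a mark in $du$ with probability $\pi(du)$, and produces nothing with the remaining probability. A mark $u$ proposes a block of length $L(u)$ and amplitude $\tilde Q(u)$. Lay the proposed blocks consecutively, and discard whatever extends beyond the segment. The left side of (17) is at most $\delta ds\int_{A\cap\mathcal U}W\,d\pi\le N\int_AQ$, as required.

Fix a segment of an active cycle. Let $\xi_i=W^2/x^2$ for the block proposed by trial $i$, with $\xi_i=0$ if there is none. Let $\xi_i'\le\xi_i\le1$ be the same quantity computed with the retained length. By (19) and $\Phi\ge1/6$,

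$$
\mu:=E\sum_i\xi_i=\frac1{4(1+\Phi)\delta}\int_{\mathcal U}\frac Q\varepsilon\,\frac Wx\,du\ \in\ \Big[\frac{\Phi}{8(1+\Phi)},\frac\Phi{4(1+\Phi)}\Big]\subset\Big[\frac1{56},\frac14\Big].
$$

By (20) and Markov's inequality, the blocks proposed before trial $i$ have total length at most $s/2$ with probability at least $1/2$. This event is independent of trial $i$. On it, at least half of block $i$ is retained. Therefore

$$
\mu':=E\sum_i\xi_i'\ge\mu/8\ge1/448.
$$

For $i<k$, the variable $\xi_k$ is independent of $\xi_i'$. Hence

$$
E\Big(\sum_i\xi_i'\Big)^2\le\mu'+2\mu'\mu\le\tfrac32\mu'.
$$

Let $G_1,\dots,G_d$ be the sums of the real process over the segments of an active cycle. Given $\mathcal A$, each is a weighted sum of fair signs. Thus $EG_1^2=x^2\mu'$ and $EG_1^4\le\frac92x^4\mu'$. Hölder's inequality gives

$$
(E|G_1|)^2\ge\frac{(EG_1^2)^3}{EG_1^4}\ge\frac29x^2\mu'^2 .
$$

Put $Z=\sum_{r=1}^d|G_r|$. Then $EZ=dE|G_1|$ and $EZ^2\le d^2x^2\mu'$. By Paley–Zygmund and $dx\ge n\varepsilon/4$,

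$$
P[Z\ge EZ/2]\ge\frac{\mu'}{18}\ge\frac1{8064},\qquad\frac{EZ}2\ge\frac{dx\mu'}{\sqrt{18}}\ge\frac{n\varepsilon}{8000}.
$$

It remains to specify the coordinates. Since $2^{d-1}\le\Gamma$, we can assign to each coordinate a vector in $\{-1,1\}^d$ so that every such vector occurs up to an overall sign. In segment $r$, a coordinate equals the real process multiplied by the $r$th entry of its vector and by the common sign of the cycle. Then $|G|=Z$ on an active cycle. By (18),

$$
P[|S_n|\ge n\varepsilon/8000]\ge\delta/16128 .
$$

Since $c=1/16384$, both cases give the stated bound. Q.E.D.
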